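# A SHORT CONVERGENCE PROOF FOR COMMUNICATION-EFFICIENT FEDERATED GRAPH NEURAL NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Graph neural networks (GNNs) are hard to train when the graph is split among clients, because a prediction may depend on embeddings held elsewhere. The CE-FedGNN algorithm handles this with moving averages that are exchanged once every $K$ steps. Its convergence theorem was derived from separate time-averaged estimates for the embeddings and for the gradient. We prove the theorem by one induction on time, followed by the ordinary descent inequality. The key observation is that the gradient norm cannot decay as fast as a moving average forgets. The proof covers any depth and heterogeneous clients. It also gives a sharper bound: the rate $O(1/\sqrt T)$ needs only $O(T^{5/8})$ communication rounds, in place of $O(T^{3/4})$.

## 1 INTRODUCTION

A GNN computes the embedding of a node from those of its neighbors, layer by layer. Federated training introduces three errors into this computation. Neighbor sampling biases the gradient, embeddings received from other clients are out of date, and local models drift apart.

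CE-FedGNN (Anonymous, n.d.; "the source" below) controls these errors with moving averages of embeddings and gradients, with parameters $\gamma$ and $\beta$. Consider $N$ clients, $R$ rounds of $K$ steps, step size $\eta$, and node sampling probabilities at least $p$. The source's main result, Theorem 3.3, is

$$
\frac1R\sum_{r=1}^R\mathbb E|\nabla F(\mathbf W_{r-1})|^2\le O\Big(\frac1{\eta RK}+\frac1{\beta RK}+\frac1{\gamma pRK}+\frac\beta N+\frac\gamma p+\beta^2K^2\Big).\tag{1}
$$

The difficulty is a feedback loop. The estimators are accurate only if the model moves slowly, and the motion of the model is set by the estimators. The existing proof derives a recursion for the embeddings, telescopes it, and propagates the sums through the layers. It then derives and telescopes a second recursion for the gradient, and absorbs the accumulated step lengths.

We close the loop at each step instead. Our contributions are the following.

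- **One induction for all estimators.** We treat the gradient estimator as layer $L+1$ and bound every error by a multiple of one explicit sequence, essentially the current gradient norm. No error recursion is telescoped, and no potential other than $F$ is used. The sequence decays slowly, and this one fact closes the induction, handles stale embeddings, and passes from local steps to rounds.
- **A sharper bound from the same argument.** We obtain (1) with $\gamma$ in place of $\gamma/p$ and $\eta^2\beta^2K^4$ in place of $\beta^2K^2$.
- **Explicit conditions.** The source does not spell out the step-size condition of its theorem. We use $\eta\le c\min\{\beta,\gamma p\}$. A separate example shows that (1) is false if $p$ is replaced here by $p^\theta$ with $\theta<1$.

## 2 RELATED WORK

**Federated Graph Neural Networks.** The algorithm and the bound (1) come from the source. Guo et al. (2026) state the same bound and derive it from the same two estimation lemmas. Reusing remote quantities from the previous round was analyzed for pairwise losses by Guo et al. (2023). Periodic averaging of momentum appears in Yu et al. (2019), and momentum is known to reduce client drift (Cheng et al., 2024).

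**Moving-Average Estimators.** Wang et al. (2017) track an inner function by a moving average, and Wang & Yang (2022) treat sampled blocks. Yu et al. (2022) apply the technique to centralized GNNs, with a rate that deteriorates with depth. Shen & Chen (2022) analyze many coupled estimators on a single time scale, a viewpoint we share. The recent multilevel analysis of Jiang et al. (2026), like the source, bounds time-averaged errors by time-averaged squared steps. Our one-step bias–variance estimate is the standard one in this literature. The difference lies in how we use it.

**Inexact Gradient Methods.** Descent with an error controlled by the gradient norm is classical (Bertsekas & Tsitsiklis, 2000; Ajalloeian & Stich, 2020), and Khanh et al. (2025) study momentum methods from this angle. Cutkosky & Mehta (2020) bound the momentum error at each iteration by normalizing the steps. Comparison with a slowly decaying majorant is familiar from delay equations (Halanay, 1966). Here the gradient norm supplies the majorant, so no normalization is needed.

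## 3 METHOD

We recall the problem and the algorithm, then state the results. Throughout, $|\cdot|$ is the Euclidean or Frobenius norm and $\|X\|=(\mathbb E|X|^2)^{1/2}$.

### 3.1 PROBLEM STATEMENT

Each node $v$ belongs to one client and has a feature vector $h^{(0)}(v)$. For $1\le l\le L$, let

$$
\tilde h^{(l)}(\mathbf W;v)=\mathbf W^{(l)}\sum_uP_{vu}\,h^{(l-1)}(\mathbf W;u),\qquad h^{(l)}=\phi(\tilde h^{(l)}).\tag{2}
$$

For mean aggregation, $P_{v\cdot}$ is uniform on $v$ and its neighbors. As in the source's theorem, aggregation stays within a client, while a labeled edge may join two clients. The objective is

$$
F(\mathbf W)=\frac1N\sum_{i=1}^N\frac1{|\mathcal X_i|}\sum_{x\in\mathcal X_i}\mathcal L_x ,
$$

where $\mathcal X_i$ is the set of labeled nodes or edges of client $i$. The loss $\mathcal L_x$ is a function of the head weights and of the layer-$L$ embeddings of $x$ or its endpoints.

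By the chain rule,

$$
\nabla F(\mathbf W)=\sum_\pi\mu_\pi\,\Phi_\pi\big(\mathbf W,\tilde h(\mathbf W)\big).\tag{3}
$$

Here $\pi$ runs over backpropagation paths, $\mu_\pi\ge0$, and each $\Phi_\pi$ reads at most $L+1$ entries of the table $\tilde h$. Appendix A writes out these terms.

### 3.2 THE ALGORITHM AND ITS CONVERGENCE

Number the steps $t=1,\dots,T$, where $T=RK$. All clients start from $\mathbf W_{i,1}=\mathbf W_0$ and $G_{i,0}=G_0$. The embedding table and its shared copy start from $\tilde H_0$.

**Algorithm 1 (CE-FedGNN).** At step $t$, client $i$ draws a batch, which determines sampled coefficients $\hat P^{(l)}_{vu}$ and $\hat\mu_{i,\pi}$.

1. For $l=1,\dots,L$, it updates each of its nodes $v$ sampled at layer $l$ by
$$
\tilde H^{(l)}_t(v)=(1-\gamma)\tilde H^{(l)}_{t-1}(v)+\gamma\sum_u\hat P^{(l)}_{vu}\,\mathbf W^{(l)}_{i,t}H^{(l-1)}_t(u),\tag{4}
$$
where $H^{(l)}=\phi(\tilde H^{(l)})$ and $H^{(0)}=h^{(0)}$. Other entries keep their values.
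2. Let $U_{i,t}$ consist of its own current entries and the remote entries as of the last communication. It sets
$$
G_{i,t}=(1-\beta)G_{i,t-1}+\beta\sum_\pi\hat\mu_{i,\pi}\,\Phi_\pi(\mathbf W_{i,t},U_{i,t}),\qquad \mathbf W_{i,t+1}=\mathbf W_{i,t}-\eta G_{i,t}.\tag{5}
$$
3. If $K$ divides $t$, the clients replace $G_{i,t}$ and $\mathbf W_{i,t+1}$ by their averages and exchange the boundary embeddings $H_t^{(L)}$.

Let $w_t$ and $g_t$ be the averages over $i$ of $\mathbf W_{i,t}$ and $G_{i,t}$, and put $w_0=w_1$. Communication preserves these averages, so $w_{t+1}=w_t-\eta g_t$ for $t\ge1$. The server model after round $r$ is $\mathbf W_r=w_{rK+1}$.

By an *estimator* $X$ with *target* $z$ we mean either of the following.

| Estimator $X_t$ | Target $z(w)$ | Level |
|---|---|---|
| $\tilde H^{(l)}_t(v)$ | $\tilde h^{(l)}(w;v)$ | $l$ |
| $g_t$ | $\nabla F(w)$ | $L+1$ |

One lemma controls all of them.

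**Lemma 3.1.** *Under Assumption B.1, the following holds for every sufficiently large constant $A$. Put $c=\frac12A^{-(L+1)}$ and $a=\eta/c$, and suppose $a\le\min\{\beta,\gamma p,1/K\}$. Define*

$$
\epsilon^2=\gamma+\frac\beta N+\eta^2\beta^2K^4,\qquad q=1-\frac a4,\qquad m_t=\max\big\{c\|\nabla F(w_t)\|,\ \epsilon,\ q^t\big\}.
$$

*Then every estimator of level $l$ satisfies*

$$
\|X_t-z(w_t)\|\le A^lm_t\qquad(0\le t\le T).\tag{6}
$$

*Moreover, $m_s\le2m_t$ whenever $0\le s\le t\le T$ and $t-s\le K$.*

**Remark.** At level $L+1$, (6) says that the error of $g_t$ is at most half the gradient norm, up to a noise floor and a transient. The averaged model therefore performs gradient descent with a small relative error.

**Theorem 3.2.** *Under Assumption B.1, there is a constant $c>0$ such that, for all $\beta,\gamma\in(0,1]$, all $R,K\ge1$ and all $0<\eta\le c\min\{\beta,\gamma p\}$, Algorithm 1 satisfies*

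$$
\frac1R\sum_{r=1}^R\mathbb E|\nabla F(\mathbf W_{r-1})|^2\le O\Big(\frac1{\eta RK}+\frac\beta N+\gamma+\eta^2\beta^2K^4\Big).\tag{7}
$$

*In particular, (1) holds.*

**Remark.** Fix $p$ and take $\beta=\gamma=T^{-1/2}$ and $\eta=cp\,T^{-1/2}$. The source's choice $K=T^{1/4}$ gives the rate $O(T^{-1/2})$ with $T^{3/4}$ rounds. By (7), the same rate holds up to $K=T^{3/8}$, that is, with $T^{5/8}$ rounds. We have not optimized the dependence of the constants on $L$, and we do not treat the source's separate variant with privacy noise.

## A GRAPH NEURAL NETWORK

Each example $x$ contributes two kinds of terms to (3). The first is the derivative of $\mathcal L_x$ in the head weights, with coefficient the weight of $x$ in $F$. For the second, take a layer $l$ and a walk $v_L,\dots,v_{l-1}$ starting at $x$ or one of its endpoints. Its contribution to the derivative in $\mathbf W^{(l)}$ is

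$$
\Phi_\pi=D_l\,\mathbf W^{(l+1)\top}D_{l+1}\cdots\mathbf W^{(L)\top}D_L\;\nabla_{h^{(L)}(v_L)}\mathcal L_x\;h^{(l-1)}(v_{l-1})^\top,\tag{8}
$$

where $D_k=\operatorname{diag}\phi'(\tilde h^{(k)}(v_k))$. Its coefficient is the weight of $x$ in $F$ times $\prod_{k=l}^LP_{v_kv_{k-1}}$.

Backpropagation on a batch evaluates the same terms at the estimated embeddings, with sampled coefficients. This is the sum in (5). Each walk lies on one client, and a remote embedding enters only as an argument of $\nabla\mathcal L_x$.

GCN, and GIN with a fixed self-weight, also have the form (2). For them, the row-sum bound below depends on the degrees.

## B ANALYSIS

**Assumption B.1.**

- (i) $\phi$ and $\phi'$ are Lipschitz. The gradients $\nabla\mathcal L_x$ are bounded and Lipschitz on bounded sets, uniformly in $x$. Also, $F(\mathbf W_0)-\inf F\le\Delta$.
- (ii) The features, the initial estimators and all local models are bounded by a constant.
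- (iii) Batches are independent across clients and steps. Node $v$ is sampled at layer $l$ with probability $p_{l,v}\ge p$. The sampled coefficients are nonnegative, the sums $\sum_u\hat P^{(l)}_{vu}$ and $\sum_\pi\hat\mu_{i,\pi}$ are bounded by a constant, and
$$
\mathbb E\big[\hat P^{(l)}_{vu}\,\big|\,v\text{ is sampled at layer }l\big]=P_{vu},\qquad\frac1N\sum_i\mathbb E\hat\mu_{i,\pi}=\mu_\pi .
$$

Items (i) and (ii) are the smoothness and boundedness conditions of the source's Assumption B.1. Item (iii) spells out the sampling model used in its equations (23), (28) and (29). The last identity is its requirement that cross-client edges be sampled or reweighted so that the clients' contributions average to the full gradient.

Constants, including those in $O(\cdot)$ and $\lesssim$, depend only on $L$ and the bounds above. They do not depend on $N,p,R,K,\eta,\beta,\gamma$.

**Boundedness.** A moving average stays in the convex hull of its initial value and its inputs. So, layer by layer, all true and estimated embeddings are bounded. Each term $\mathbf W^{(l)}H^{(l-1)}(u)$ or $\Phi_\pi$ is then a product of $O(1)$ bounded Lipschitz factors. Hence it is bounded, and Lipschitz in the model and the $O(1)$ entries it reads.

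It follows that $G_{i,t}$ is bounded, that a local step moves it by $O(\beta)$, and that a step moves a table entry by $O(\gamma)$. By (2) and (3), all targets are bounded and have a common Lipschitz constant $\Lambda\ge1$ on a ball containing the models.

**Client drift.** Clients begin each round with the same model and the same gradient estimator. During the round their gradient estimators differ by $O(\beta K)$, so

$$
|\mathbf W_{i,t}-w_t|\lesssim\eta\beta K^2.\tag{9}
$$

### B.1 PROOF OF LEMMA 3.1

In this proof, implied constants do not depend on $A$. Take $A\ge4\Lambda$, so that $c\Lambda\le1/8$. The initial errors are bounded and $m_0\ge1$, so (6) holds at time $0$ for large $A$. Assume it holds at times $0,\dots,t$.

**Step 1: $m$ decays slowly.** For $s\le t$, (6) at level $L+1$ gives $\|g_s\|\le\|\nabla F(w_s)\|+m_s/(2c)\le2m_s/c$. Hence

$$
\|w_{s+1}-w_s\|\le2am_s.\tag{10}
$$

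So $c\|\nabla F(w_s)\|$ falls by at most $2c\Lambda am_s\le am_s/4$ in one step. The other two terms defining $m_s$ also fall by at most $am_s/4$. Therefore $m_{s+1}\ge qm_s$. Since $aK\le1$, we have $q^K\ge3/4$, and with (10) this gives

$$
m_s\le2m_t,\qquad\|w_t-w_s\|\le4m_t\qquad(0\le t-s\le K).\tag{11}
$$

**Step 2: the next update is nearly unbiased.** Fix an estimator $X$ of level $l$, and let $\mathbb E_t$ condition on the first $t$ steps. Then

$$
\mathbb E_tX_{t+1}=(1-\alpha)X_t+\alpha Y,\qquad\|X_{t+1}-\mathbb E_tX_{t+1}\|^2\lesssim\alpha\epsilon^2,\tag{12}
$$

with $\alpha\in[a,1]$ and $Y$ as follows.

- For a table entry, $\alpha=\gamma p_{l,v}$, and $Y$ is the conditional mean of the sum in (4), given also that the entry is sampled. The increment is $O(\gamma)$ with probability $p_{l,v}$ and zero otherwise, so its variance is $O(\alpha\gamma)$.
- For $g$, $\alpha=\beta$, and $Y$ is the conditional mean of the client average of the sums in (5). These $N$ sums are bounded and conditionally independent, so the variance is $O(\beta^2/N)$.

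We claim that

$$
\|Y-z(w_t)\|\lesssim A^{l-1}m_t.\tag{13}
$$

In the sums defining $Y$, replace every entry updated during step $t+1$ by its value at time $t$. This changes $Y$ by $O(\gamma)$, and $\gamma\le\epsilon\le m_t$. All inputs are now determined by the first $t$ steps, so the expectation acts only on the coefficients. By Assumption B.1(iii), the result is a sum of Lipschitz terms with deterministic weights of total $O(1)$. It would equal $z(w_t)$ if the inputs were $w_t$ and $\tilde h(w_t)$.

By the triangle inequality, it suffices to bound the error of each input. For a model, (9) and (10) give $\|\mathbf W_{i,t+1}-w_t\|\lesssim m_t$. A table input, local or remote, has a level $k<l$ and dates from a time $s$ with $0\le t-s\le K$. By (6) and (11),

$$
\|\tilde H_s^{(k)}(u)-\tilde h^{(k)}(w_t;u)\|\le A^km_s+\Lambda\|w_t-w_s\|\le(2A^{l-1}+4\Lambda)m_t .
$$

This proves (13).

**Step 3: the bound persists.** Put $b=Y-z(w_t)-\big(z(w_{t+1})-z(w_t)\big)/\alpha$, so that

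$$
\mathbb E_tX_{t+1}-z(w_{t+1})=(1-\alpha)\big(X_t-z(w_t)\big)+\alpha b .
$$

By (10), (13) and $a\le\alpha$, we have $\|b\|\lesssim A^{l-1}m_t$. The point $w_{t+1}$ is determined by the first $t$ steps. So the bias–variance decomposition, convexity of the square, and (12) give

$$
\|X_{t+1}-z(w_{t+1})\|^2\le(1-\alpha)A^{2l}m_t^2+C\alpha A^{2l-2}m_t^2,
$$

with $C$ independent of $A$. If $A^2\ge2C$, the right side is at most

$$
(1-a/2)A^{2l}m_t^2\le A^{2l}(qm_t)^2\le A^{2l}m_{t+1}^2 .
$$

This completes the induction. The last assertion of the lemma is contained in (11). ∎

### B.2 PROOF OF THEOREM 3.2

Fix $A$ and $c$ as above. The step-size condition says $a=\eta/c\le\min\{\beta,\gamma p\}$. If $aK>1$, then $\eta\beta K^2\ge c(aK)^2>c$, and (7) holds because $\nabla F$ is bounded.

Otherwise Lemma 3.1 applies. Since $\eta\le c\le1/\Lambda$, smoothness gives, for $t\ge1$,

$$
F(w_{t+1})-F(w_t)\le-\eta\langle\nabla F(w_t),g_t\rangle+\frac\eta2|g_t|^2=-\frac\eta2|\nabla F(w_t)|^2+\frac\eta2|g_t-\nabla F(w_t)|^2 .
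$$

By definition, $c^2\|\nabla F(w_t)\|^2\ge m_t^2-\epsilon^2-q^{2t}$. By (6), $c^2\|g_t-\nabla F(w_t)\|^2\le m_t^2/4$. Take expectations, multiply by $2c^2/\eta$, and sum, using $\sum_tq^{2t}\le4/a$:

$$
\frac34\sum_{t=1}^Tm_t^2\le\frac{2c^2\Delta}\eta+T\epsilon^2+\frac{4c}\eta .
$$

For each step $t$ of round $r$, the lemma gives $c\|\nabla F(\mathbf W_{r-1})\|\le m_{(r-1)K+1}\le2m_t$. Therefore

$$
\frac1R\sum_{r=1}^R\|\nabla F(\mathbf W_{r-1})\|^2\le\frac4{c^2T}\sum_{t=1}^Tm_t^2\lesssim\frac1{\eta T}+\epsilon^2,
$$

which is (7).

If $\beta K\le1$, then $\eta^2\beta^2K^4\le\beta^2K^2$. Since also $\gamma\le\gamma/p$, (7) implies (1). If $\beta K>1$, then (1) holds because $\nabla F$ is bounded. ∎

## C ANALYSIS OF THE STEP-SIZE CONDITION

This appendix is not used in the proof above. The source takes $\eta=O(\beta)$ in its analysis and chooses $\eta,\beta,\gamma$ of the same order. We show that (1) itself requires the factor $p$ in our condition.

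**Proposition C.1.** *There are no $c>0$ and $\theta<1$ such that Assumption B.1 and $\eta\le c\min\{\beta,\gamma p^\theta\}$ imply (1).*

*Proof.* Take $N=2$, $L=K=1$, $\beta=\gamma=p^2$ and $\eta=p^3$. These values satisfy the proposed condition for small $p$. Use a scalar weight, the identity activation, no head, and isolated nodes with feature $1$.

Client 1 has one node, with loss $\ell_1$. Client 2 has $1/p$ nodes with loss $\ell_2$, and samples one of them, $v_t$, uniformly at step $t$. Choose Lipschitz derivatives such that

- $\ell_1'(h)=-2h$ and $\ell_2'(h)=4h$ on $[-2,2]$;
- $|\ell_2'|\le8$ everywhere, and $\ell_1'(h)=9\operatorname{sign}h$ for $|h|\ge3$.

Then $F$ is bounded below and $F'(w)=w$ on $[-2,2]$. Start the weight and all entries at $1$, with $G_0=0$.

Let $u_t$ be the entry of client 1, and put $y_t=w_t-\eta(1-\beta)g_{t-1}/\beta$. Then

$$
y_{t+1}=y_t-\frac\eta2\big(\ell_1'(u_t)+\ell_2'(\tilde H_t(v_t))\big).
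$$

Since $g_t$ is bounded, $y_t-w_t=O(p)$. Also $|u_t-w_t|\le(1-\gamma)|u_{t-1}-w_{t-1}|+O(\eta)$, so $u_t-w_t=O(p)$. Thus, for small $p$, $y_t$ moves toward $0$ whenever $|y_t|\ge4$. All models stay in $[-5,5]$, and Assumption B.1 holds uniformly in $p$ and $T$.

For the nodes $v$ of client 2, we now have

$$
\begin{aligned}
y_{t+1}&=y_t-\tfrac\eta2\big(\ell_1'(y_t)+\ell_2'(\tilde H_{t-1}(v_t))\big)+O(\eta p),\\
\tilde H_t(v)&=\tilde H_{t-1}(v)+\eta\big(y_t-\tilde H_{t-1}(v)\big)+O(\eta p)+\xi_t(v),
\end{aligned}
$$

where the $\xi_t(v)$ are martingale differences of variance $O(\eta p^2)$. This is a perturbed Euler scheme for

$$
\dot y=-\tfrac12\big(\ell_1'(y)+\ell_2'(h)\big),\qquad\dot h=y-h,
$$

whose solution from $(1,1)$ is $y(\tau)=\cos\tau-\sin\tau$, $h(\tau)=\cos\tau$.

Fix a positive multiple $S$ of $2\pi$ and let $T=\lceil S/\eta\rceil$. Put $e_t=\|y_{t+1}-y(\eta t)\|+\max_v\|\tilde H_t(v)-h(\eta t)\|$. Summing the recursions, and using that $v_t$ is independent of the past, gives $e_t\le C\eta\sum_{s<t}e_s+O_S(p)$ for $t\le T$. The discrete Gronwall inequality yields $e_t=O_S(p)$.

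As $p\to0$, the left side of (1) therefore tends to $S^{-1}\int_0^Sy(\tau)^2\,d\tau=1$. The expression inside $O(\cdot)$ tends to $2/S$. Since $S$ can be arbitrarily large, (1) fails. ∎
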